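# Data Assimilation with Self-Trained Surrogate Dynamics: Near-Optimal Tracking of Detectable Systems from Observations Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-complexity guarantees for data assimilation with learned surrogates presuppose a training set of full states, although full states are what assimilation is meant to supply. We show that no such set is needed. We consider an unknown $C^s$ system, in finite or infinite dimensions, with a compact forward-invariant set of uniformly bounded fields, and assume that it is detectable from coarse observations. These are supplemented by $M$ noisy point values of the tracked trajectory, on average, taken at uniformly random times and places. We construct a causal polynomial-time filter that knows neither the dynamics nor the observation map and repeatedly trains a surrogate on its own analyses. For every trajectory in the invariant set, its time-averaged mean-square error is bounded by an explicit quantization cost of that trajectory, plus a multiple of the coarse noise variance. For exact coarse data and Gaussian point noise, we prove a matching local minimax lower bound around every such system and trajectory. Both bounds hold up to factors that are polylogarithmic in finite dimensions and $M^{o(1)}$ for spatially smooth fields. No mixing is assumed. For the periodic two-dimensional Navier–Stokes equations with smooth forcing and exact coarse data at a sufficiently fine fixed resolution, the error is at most $M^{-1+o(1)}$, nearly the rate for estimating a single number.

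## 1 Introduction

Let a physical field evolve by
$$\dot u=F(u),\tag{1.1}$$
and let only a coarse part $I_hu$ of it be observed. When $F$ is known, the rest can be recovered by nudging [2]: under a resolution condition, the solutions of
$$\dot v=F(v)-\mu(I_hv-I_hu)\tag{1.2}$$
converge exponentially to $u$. Li and Sanz-Alonso [14] showed that $F$ may be replaced in (1.2) by a learned surrogate. They bounded the number of training samples that this takes in finite dimensions, and left the infinite-dimensional case open.

Each of their samples is a labelled full state. If $F$ is unknown, however, there is no simulator to generate such samples. Full states must then come from assimilation, which itself requires a model. A common response is to iterate: assimilate, train on the resulting state estimates (the *analyses*), and assimilate again. This paper proves that a loop of this kind works and determines how much data it needs.

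Coarse observations alone cannot suffice. If $I_he=0$, then $u+e$ solves another equation of the form (1.1) and produces the same data. We therefore allow occasional *probes*, each a single noisy value of $u$ at a random location. Suppose that about $M$ probes are spread over $T\ge M$ assimilation cycles, with states $u_1,\dots,u_T$. For a detectable $C^s$ system with exact coarse data, we show that the best achievable mean-square tracking error is
$$R_M=\min_{\emptyset\ne A\subset\{u_1,\dots,u_T\}}\Big\{\frac{|A|}{M}+\frac1T\sum_{n=1}^T\operatorname{dist}(u_n,A)^{2s}\Big\}.\tag{1.3}$$
This holds in a local minimax sense, up to powers of $\log M$ and of the number of modes needed to resolve the fields. The formula applies to each trajectory separately, and one algorithm attains it for all such systems.

The surrogates are never required to be stable or to have accurate derivatives. Each is trained on the inputs to which it will be applied, namely the imperfect analyses of its predecessor. Detectability implies that some piecewise polynomial function of these inputs reduces the error by a fixed factor, and least squares does nearly as well as that function. After $\log_2M$ rounds, only the cost of learning remains.

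### 1.1 Main contributions and outline

- Section 2 introduces the assumptions. Detectability is necessary for a contracting, noise-robust observer to exist even when the model is known. It holds for smooth systems under the nudging conditions of [14], for Lorenz-96 with two of every three sites observed, and for periodic two-dimensional Navier–Stokes flows observed at sufficient resolution.
- Section 3 constructs a surrogate from inexact states and scalar probes. Proposition 3.4 bounds the error that it inherits from its inputs.
- Section 4 proves that self-training converges geometrically to an error floor (Theorem 4.1). The main result, Theorem 4.2, gives the upper bound for a filter with no tuning parameters other than $M$. We also obtain forecasts and a version that is trained offline.
- Section 5 proves the lower bound (Theorem 5.1). For trajectories of spatially smooth fields in a set of dimension $D$, with exact coarse data, root-mean-square accuracy $\varepsilon$ takes at most $\varepsilon^{-2-D/s-o(1)}$ probes. For the Navier–Stokes example it takes at most $\varepsilon^{-2-o(1)}$.

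### 1.2 Related work

**Assimilation with learned surrogates.** The closest work is [14]; see [18] for ensemble Kalman filters with a surrogate of given accuracy. The dictionary bound in [14] assumes a known finite dictionary that contains $F$. Its nonparametric bound uses at least order $\varepsilon^{-4}$ exact states, sampled throughout an absorbing ball in $\mathbb R^d$ and labelled with derivatives up to order $\lfloor d/2\rfloor+2$. Its tracking guarantee is pathwise and uniform in time, whereas ours is in mean square. Polynomial sample complexity for dissipative PDE solution operators is proved in [8], again from pairs of full states.

**Learning from observations.** Alternation of assimilation and training was proposed in [6], and further methods without full-state labels appear in [1, 24]. Bach [4] studies an iteration based on analysis increments and notes that its convergence does not appear to have been studied. Our loop differs from these schemes: analyses are its regression inputs, and its targets are always measurements.

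**Learning theory for dynamical systems.** Calvello et al. [7] prove existence and approximation of forecasting and smoothing maps under an observability-rank condition, without treating filtering. Dogariu et al. [9] predict the outputs of nonexpansive systems, and Ziemann et al. [25] learn stable dynamics from a fully observed trajectory. We know of no earlier result that determines the cost of tracking the hidden state of an unknown, possibly chaotic, system without full-state data.

**Ideas used in the proofs.** Training each stage on the outputs of the previous one is the forward training of [17], applied to filtering in [20]. We use the Vovk–Azoury–Warmuth forecaster [3, 23] and Meyerson's online facility location rule [16]. Adaptation of regression to intrinsic dimension is studied in [10, 11]. Our detectability condition is a form of incremental output-to-state stability [19]. The lower bound combines Assouad's method [22] with the radius function of [5, 15]. We prove the versions of these tools that we need.

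## 2 Detectable dynamics and observations

### 2.1 Dynamics model

Let $(\Omega,m)$ be a probability space. Let $H$ be a closed subspace of $L^2(m)$, with norm $\|\cdot\|$ and a known orthonormal basis $e_1,e_2,\dots$. Vector fields are covered by including the component index in $\Omega$, and $\mathbb R^d$ by taking $\Omega=\{1,\dots,d\}$. If $\dim H=d<\infty$, we put $e_j=0$ for $j>d$. We write $P_N$ for the orthogonal projection onto $H_N=\operatorname{span}(e_1,\dots,e_N)$.

A *system* consists of an open set $U\subset H$, maps $S:U\to U$ and $Y:U\to\mathbb R^q$, and a compact set $\mathcal A\subset U$ with $S(\mathcal A)\subset\mathcal A$. The map $S$ advances the state by one cycle, and $Y(z)$ lists the coarse data collected during a cycle that starts at $z$. The truth is $u_n=S^nu_0$, where $u_0\in\mathcal A$ is arbitrary. Put
$$Y_\ell(z)=\big(Y(z),Y(Sz),\dots,Y(S^{\ell-1}z)\big).$$

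**Assumption 2.1 (Regularity).** The maps $S$ and $Y$ are of class $C^s$ for an integer $s\ge1$. There is $B\ge1$ such that $\|z\|_{L^\infty(m)}\le B$ for all $z\in\mathcal A$.

By compactness, there are $r_0,L_0>0$ such that the $r_0$-neighborhood of $\mathcal A$ lies in $U$, and $S$, $Y$ and their derivatives up to order $s$ are bounded by $L_0$ on it.

**Assumption 2.2 (Detectability).** There are $\ell_0\in\mathbb N$, $\theta\in(0,1)$ and $C_0>0$ such that, for all $z\in\mathcal A$ and $z'\in U$,
$$\|S^{\ell_0}z-S^{\ell_0}z'\|\le\theta\|z-z'\|+C_0|Y_{\ell_0}(z)-Y_{\ell_0}(z')|.$$

Iterating this inequality gives, for $\ell=k\ell_0$,
$$\|S^\ell z-S^\ell z'\|\le\theta^k\|z-z'\|+\frac{C_0}{1-\theta}|Y_\ell(z)-Y_\ell(z')|.\tag{2.1}$$

**Remark 2.3 (Necessity, after [19]).** Suppose that some observer, which may use the true model, satisfies
$$\|v_{\ell_0}-S^{\ell_0}u_0\|\le\theta\|v_0-u_0\|+C_0|y-Y_{\ell_0}(u_0)|$$
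for all $u_0,v_0\in U$ and all data $y$. Run it from $v_0=z'$ with $y=Y_{\ell_0}(z')$. Taking $u_0=z'$ shows that it returns $S^{\ell_0}z'$. Taking $u_0=z$ then gives Assumption 2.2.

### 2.2 Observation model

Fix integers $2\le M\le T$, and put $\alpha=M/T$ and $K=\lceil\log_2M\rceil$.

**Assumption 2.4 (Data).** In cycle $n=1,\dots,T$ we receive
$$y_n=Y(u_{n-1})+\eta_n,\qquad\text{where }\ \sigma_{\rm c}^2:=\frac1T\sum_{n=1}^T\mathbb E|\eta_n|^2<\infty.$$
If $b_n=1$, we also receive the probe $(x_n,Z_n)$, where
$$Z_n=u_n(x_n)+\xi_n.$$
The variables $b_n\sim\mathrm{Bernoulli}(\alpha)$, $x_n\sim m$ and $\xi_n\sim\mathcal N(0,\sigma^2)$ are all independent, and are independent of the sequence $(\eta_n)$.

The expected number of probes is thus $M$. The coarse errors may be biased and dependent. An estimator with values $\hat u_n\in L^2(m)$, possibly randomized, has tracking error
$$\mathcal E(\hat u)=\frac1T\sum_{n=1}^T\mathbb E\|\hat u_n-u_n\|^2.$$
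It is a *filter* if $\hat u_n$ uses no data after time $n$. A constant is *structural* if it depends only on $s,q,B,\sigma,r_0,L_0,\ell_0,\theta,C_0$. In particular, it does not depend on $M$, $T$ or $u_0$.

### 2.3 Examples

The energy inequality behind nudging implies detectability. The proofs for this subsection and the next are in Appendix A.

**Lemma 2.5 (From nudging to detectability).** Let $S_t$ be a semiflow on $U$ that leaves $\mathcal A$ forward invariant, and let $I_h$ be a bounded operator of finite rank. Suppose that, for $z\in\mathcal A$ and $z'\in U$, the difference $w(t)=S_tz'-S_tz$ satisfies on $[0,1]$
$$\frac{d}{dt}\|w\|^2\le-\gamma\|w\|^2+C_1\|I_hw\|^2,\qquad\|I_hw(t)-I_hw(t')\|\le\omega(|t-t'|)\,\|w(0)\|.\tag{2.2}$$
Here $\gamma>0$, and $\omega$ is nondecreasing with $\omega(0+)=0$. Let $S=S_1$, and let $Y(z)$ list the averages of $I_hS_tz$ over $k$ equal subintervals of $[0,1]$. Then Assumption 2.2 holds with $\ell_0=1$ for all large $k$.

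Time averaging also turns white observation noise, as in [14], into errors $\eta_n$ of finite variance. With $S$ and $Y$ as in the lemma, each of the following examples satisfies Assumptions 2.1 and 2.2.

**Example 2.6 (The systems of [14]).** Let $\dot u=f-\nu\mathsf Au-\mathsf N(u)$ satisfy the standing assumptions of [14], with $\mathsf N\in C^s$ and $\|z-I_hz\|\le c_0h\|\mathsf A^{1/2}z\|$. Let $\mathcal A$ be a closed absorbing ball and $U$ a larger open ball, both forward invariant. Let $C_*$ be a one-sided Lipschitz constant of $-\mathsf N$ on $U$. It suffices that some $\mu$ satisfies the nudging conditions $\mu>2C_*$ and $\mu c_0^2h^2<\nu$.

**Example 2.7 (Lorenz-96).** Let $\dot u_i=(u_{i+1}-u_{i-2})u_{i-1}-u_i+f$ on $d\ge4$ cyclic sites, with $\mathcal A$ and $U$ as above. It suffices that $I_h$ is a coordinate projection whose unobserved sites are at mutual distance at least three, as in [13]. Every $s$ is admissible.

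**Example 2.8 (Navier–Stokes).** Take the incompressible equations on the two-dimensional torus, with viscosity $\nu>0$ and a steady, mean-zero $C^\infty$ force. Let $H$ be the space of mean-zero divergence-free fields, with the Fourier basis ordered by frequency. Let $U$ be a large open ball and $\mathcal A=\overline{S_1U}$, a set that every solution eventually enters. Let $I_h$ be bounded and of finite rank, with $\|z-I_hz\|\le c_0h\|\nabla z\|$. Low Fourier modes and local volume averages are examples. It suffices that
$$\sqrt2\,c_0c_L\,h\,\sup_{z\in\mathcal A}\|\nabla z\|<\nu,\tag{2.3}$$
where $c_L$ is the constant in the inequality $\|w\|_{L^4}^2\le c_L\|w\|\|\nabla w\|$. Every $s$ is admissible.

### 2.4 The complexity of a trajectory

Our bounds involve the quantization cost $R_M$ of (1.3), which satisfies $R_M\ge1/M$, and the number of resolved modes
$$N_M=\min\Big\{N\ge1:\ \tau_N\le\frac1{8\sqrt M}\Big\},\qquad\tau_N=\sup_{z\in\mathcal A}\|z-P_Nz\|.$$
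In dimension $d$ we have $N_M\le d$. If $\tau_N$ decays faster than every power of $N$, as in Example 2.8, then $N_M=M^{o(1)}$.

**Proposition 2.9 (Size of $R_M$).** Let Assumptions 2.1 and 2.2 hold.

1. There is $D<\infty$, independent of $s$, such that $R_M\le CM^{-2s/(2s+D)}$ for all $M$, $T$ and $u_0$.
2. The same bound holds with any $D$ for which the trajectory can be covered by $C_2r^{-D}$ balls of radius $r$, for all $r\le1$.
3. If no closed ball of radius $r=M^{-1/(2s+D)}$ contains more than a fraction $C_2r^D$ of $u_1,\dots,u_T$, then $R_M\ge cM^{-2s/(2s+D)}$.

In parts 2 and 3 the constants depend only on $s$ and $C_2$.

## 3 Learning a surrogate from inexact states

This section describes a single surrogate, which we call a *layer*. It receives inputs $X_n\in\mathcal X=H_N\times\mathbb R^{q'}$, each consisting of an inexact state and some coarse data. It learns to predict a later state from probes of that state. The proofs are in Appendix B.

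### 3.1 Construction of a layer

A *forecaster* [3, 23] stores pairs $(\psi_i,\zeta_i)\in\mathbb R^p\times\mathbb R$. Its prediction at a feature vector $\psi$ is
$$\psi^\top\Big(I+\psi\psi^\top+\sum_i\psi_i\psi_i^\top\Big)^{-1}\sum_i\zeta_i\psi_i.\tag{3.1}$$

Fix $\rho\in(0,1]$. For a center $c\in\mathcal X$, define features $\psi_c(X)\in\mathbb R^p$ as follows. If $\|X-c\|>\rho$, then $\psi_c(X)=(1,0,\dots,0)$. Otherwise the first entry is $0$, and the others are the monomials of degree less than $s$ in the coordinates of $(X-c)/\rho$. Thus
$$|\psi_c(X)|^2\le s,\qquad p\le1+(N+q'+1)^{s-1}.$$
Define a cost of distance and a price for new centers by
$$\kappa(t)=\min\{t^2,\ \rho^{2-2s}t^{2s}\},\qquad\Gamma=NpK^2.$$
The function $\kappa$ is increasing and satisfies
$$\kappa(t+t')\le4^s\max\{\kappa(t),\kappa(t')\}.\tag{3.2}$$

The layer keeps a set of centers, initially empty, and each center has $N$ forecasters. Step $n$ proceeds as follows.

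1. Let $c_n$ be the center nearest to $X_n$, and let $t_n=\|X_n-c_n\|$, with $t_n=\infty$ if there is no center. Draw $o_n\sim\mathrm{Bernoulli}(\lambda_n)$, where $\lambda_n=\min\{1,\kappa(t_n)/\Gamma\}$.
2. If $o_n=1$, output $v_n=0$. Otherwise output $v_n=\sum_{j\le N}\hat w_{n,j}e_j$, where $\hat w_{n,j}$ is the prediction of the $j$th forecaster of $c_n$ at $\psi_{c_n}(X_n)$.
3. If $b_n=1$ and $o_n=1$, make $X_n$ a center. If $b_n=1$ and $o_n=0$, store $(\psi_{c_n}(X_n),Z_ne_j(x_n))$ in the $j$th forecaster of $c_n$, for each $j\le N$.

### 3.2 Regression, clustering and approximation

The first lemma bounds the statistical error of a forecaster.

**Lemma 3.1 (Online least squares).** Let $(\mathcal G_n)$ be a filtration. Let $a_n\in\{0,1\}$ and square-integrable $\psi_n\in\mathbb R^p$ be $\mathcal G_n$-measurable. Let $\zeta_n$ be $\mathcal G_{n+1}$-measurable, with $\mathbb E[\zeta_n|\mathcal G_n]=w_n$ and $\mathbb E[\zeta_n^2|\mathcal G_n]\le V$. Over finitely many steps, a forecaster predicts $\hat w_n$ at $\psi_n$ and then stores $(\psi_n,\zeta_n)$ if $a_n=1$. If $\beta$ is a bounded random vector such that each $a_n\beta$ is $\mathcal G_n$-measurable, then
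$$\mathbb E\sum_na_n(\hat w_n-w_n)^2\le\mathbb E\Big[\sum_na_n(\beta^\top\psi_n-w_n)^2+|\beta|^2+Vp\log\Big(1+\sum_na_n|\psi_n|^2\Big)\Big].$$

We call the inputs of a layer *predictable* if there is a filtration $(\mathcal F_n)$ with two properties. First, $X_n$ is $\mathcal F_{n-1}$-measurable. Second, $b_n,x_n,\xi_n$ and the random number used to draw $o_n$ are $\mathcal F_n$-measurable and are independent of each other and of $\mathcal F_{n-1}$.

**Lemma 3.2 (Number of centers).** Run a layer for at most $T$ steps on predictable inputs, and let $\Pi=\alpha\sum_n\mathbb E\lambda_n$ be its expected number of centers. For every nonempty finite set $A'\subset H\times\mathbb R^{q'}$,
$$\Gamma\Pi\le\Gamma(K+1)|A'|+4^s\Gamma+2\cdot4^s\alpha\sum_n\mathbb E\,\kappa\big(\operatorname{dist}(X_n,A')\big).$$

The logarithm $K$ does not multiply the last sum. This will allow the inherited error to contract by a fixed factor.

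We next specify the target. Let $g:U\to H$ and $W:U\to\mathbb R^{q'}$ be $C^s$, with $g(\mathcal A)\subset\mathcal A$, and put $Jz=(z,W(z))$. Suppose that, for some $\vartheta>0$,
$$\|g(z)-g(z')\|\le\vartheta\|Jz-Jz'\|\tag{3.3}$$
for all $z\in\mathcal A$ and all $z'$ in an open neighborhood of $\mathcal A$. In the rest of this section, constants may depend on $s,q',B,\sigma,\vartheta$, on $C^s$ bounds for $g$ and $W$ near $\mathcal A$, and on the radius within which those bounds hold. They do not depend on $N$, $M$ or $T$.

**Lemma 3.3 (Local nudged surrogates).** There are $\rho_0,L>0$ with the following property. For $\rho\le\rho_0$ and $c\in\mathcal X$, there are $\beta_{c,1},\dots,\beta_{c,p}\in H$, of norm at most $L$ and measurable in $c$, such that
$$\Big\|\sum_{i=1}^p\psi_c(X)_i\,\beta_{c,i}-g(z)\Big\|\le10\vartheta\|X-Jz\|+2\vartheta\,\kappa(\|X-c\|)^{1/2}$$
for all $X\in\mathcal X$ and $z\in\mathcal A$.

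Near $J(\mathcal A)$, the approximant is a Taylor polynomial of a nudged forecast
$$(v,y)\mapsto g(v)+\text{gain}\cdot\big(y-W(v)\big).$$
The gain appears only in the proof and is never computed.

### 3.3 Accuracy of one layer

**Proposition 3.4 (Inherited error and learning cost).** Assume (3.3), fix $\rho\le\rho_0$, and put $C_s=200+18\cdot16^s$. There are $M_0$ and $C$, depending also on $\rho$, such that the following holds for $M_0\le M\le T$. Let $(z_n)$ be any deterministic sequence of at most $T$ points of $\mathcal A$. Run a layer on predictable inputs $X_n$, with probes $Z_n=g(z_n)(x_n)+\xi_n$. Then, for every nonempty finite $A\subset\mathcal A$,
$$\frac1T\sum_n\mathbb E\|v_n-g(z_n)\|^2\le\frac{C_s\vartheta^2}{T}\sum_n\mathbb E\|X_n-Jz_n\|^2+CN^sK^3\Big(\frac{|A|}M+\frac1T\sum_n\operatorname{dist}(z_n,A)^{2s}\Big)+\tau_N^2.$$

The learning cost involves only the geometry of the true states $z_n$, which the layer never sees. All effects of the inexact inputs are contained in the first term.

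## 4 Tracking accuracy with self-trained surrogates

### 4.1 The self-training cascade

Fix parameters $(s,\ell,\Lambda,\rho,N)$ and start from $v_n^{(0)}=0$. For $k=1,\dots,K$, put $v_n^{(k)}=0$ if $n\le\ell$. For $n>\ell$, let $v_n^{(k)}$ be the output of a layer with inputs
$$X_n^{(k)}=\Big(v_{n-\ell}^{(k-1)},\ \Lambda\,(y_{n-\ell+1},\dots,y_n)\Big).\tag{4.1}$$
All layers run simultaneously and share the probes. Each $v^{(k)}$ is a filter.

**Theorem 4.1 (Geometric convergence of self-training).** Let Assumptions 2.1, 2.2 and 2.4 hold. There are structural positive integers $\ell,\Lambda,1/\rho,M_0$ and a structural constant $C$ such that, for $M_0\le M\le T$, $N\ge N_M$ and $k\le K$,
$$\mathcal E(v^{(k)})\le2^{-k}B^2+CN^sK^3R_M+C\sigma_{\rm c}^2.$$

*Proof.* Let $\vartheta=(2C_s)^{-1/2}$. Choose a multiple $\ell$ of $\ell_0$ and an integer $\Lambda$ with
$$\theta^{\ell/\ell_0}\le\frac{\vartheta}{\sqrt2},\qquad\frac{C_0}{1-\theta}\le\frac{\vartheta\Lambda}{\sqrt2}.$$
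By (2.1), condition (3.3) holds for $g=S^\ell$ and $W=\Lambda Y_\ell$. By the chain rule, these maps have structural $C^s$ bounds on a neighborhood of $\mathcal A$ of structural radius. Choose $\rho\le\rho_0$ with $1/\rho\in\mathbb N$.

Apply Proposition 3.4 to layer $k$, with $z_n=u_{n-\ell}$ for $\ell<n\le T$ and with $A$ a minimizer in (1.3). The inputs are predictable for the filtration generated by the whole sequence $(\eta_n)$ together with the probes and random numbers up to the current time. Moreover $g(z_n)=u_n$ and
$$\|X_n^{(k)}-Jz_n\|^2=\|v_{n-\ell}^{(k-1)}-u_{n-\ell}\|^2+\Lambda^2\sum_{i=0}^{\ell-1}|\eta_{n-i}|^2.$$
Adding the first $\ell$ cycles, we obtain
$$\mathcal E(v^{(k)})\le\tfrac12\mathcal E(v^{(k-1)})+\tfrac12\Lambda^2\ell\sigma_{\rm c}^2+CN^sK^3R_M+\tau_N^2+\ell B^2/T.$$
The last two terms are at most $C/M\le CR_M$. Since $\mathcal E(v^{(0)})\le B^2$, iteration proves the claim. ∎

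### 4.2 A filter that needs no knowledge of the system

The parameters in Theorem 4.1 depend on the unknown system, but the probes can select them. Run a cascade for every tuple with
$$s,\ell,\Lambda,1/\rho\in\{1,\dots,K\},\qquad N\in\{1,2,4,\dots,2^K\},\qquad p\le M.$$
There are at most $2K^5$ tuples. Project their final outputs onto the ball of radius $M$ in $H$, and call the results $\bar v_n^i$.

Keep one further forecaster. Define $\hat u_n(x)$ to be its prediction at the feature vector $(\bar v_n^i(x))_i$. Afterwards, if $b_n=1$, store the pair $((\bar v_n^i(x_n))_i,Z_n)$.

This *self-trained filter* uses only $M$, the basis and the data. One cycle, and one evaluation of $\hat u_n$, each take a number of arithmetic operations and basis evaluations that is polynomial in $M$, $q$ and the number of probes received.

**Theorem 4.2 (Tracking without a model).** Let Assumptions 2.1, 2.2 and 2.4 hold. There is a structural constant $C$ such that, for every $u_0\in\mathcal A$ and all $2\le M\le T$, the self-trained filter satisfies
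$$\boxed{\ \mathcal E(\hat u)\le C\,N_M^{\,s}\,(\log M)^6\,R_M+C\,\sigma_{\rm c}^2.\ }$$

*Proof.* Apply Lemma 3.1 to the final forecaster, with $a_n=b_n$ and $\zeta_n=Z_n$. Let $\mathcal G_n$ contain all randomness up to time $n$ except $\xi_n$. Then $w_n=u_n(x_n)$, and we may take $V=B^2+\sigma^2$.

The functions $\hat u_n$ and $\bar v_n^i$ are independent of $(b_n,x_n)$, and $\mathbb E\sum_nb_n|\psi_n|^2\le2K^5M^3$. Take $\beta$ to be zero or a coordinate vector, use Jensen's inequality, and divide by $M$. This gives
$$\mathcal E(\hat u)\le\min\Big\{B^2,\ \min_i\mathcal E(\bar v^i)\Big\}+\frac{CK^6}M.\tag{4.2}$$

Let $M_1\ge\max\{M_0,B\}$ be a structural constant such that $K\ge\max\{s,\ell,\Lambda,1/\rho\}$ whenever $M\ge M_1$, for the parameters of Theorem 4.1. Let $N$ be the least power of two with $N\ge N_M$. If $M\ge M_1$ and this tuple is among those run, then Theorem 4.1 with $k=K$ and (4.2) give the claim. The projection does not increase the error, because $\|u_n\|\le B\le M$.

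In the remaining cases $M<M_1$, $N>2^K$ or $p>M$. Each implies $N_M^sR_M\ge c$ for a structural $c>0$, so the bound $B^2$ in (4.2) suffices. ∎

### 4.3 Forecasting and offline training

Two further consequences of Proposition 3.4 are proved in Appendix B. Both use the cascade of Theorem 4.1 with $N=N_M$, and require $M$ to exceed a structural constant. The first provides a surrogate for the solution map itself.

**Corollary 4.3 (Forecasts).** Under the assumptions of Theorem 4.1, append a layer with $q'=0$, a sufficiently small structural radius, and inputs $X_n=v_{n-1}^{(K)}$ for $n\ge2$. Its output $v_n^{\rm f}$, with $v_1^{\rm f}=0$, uses only data up to time $n-1$, and
$$\mathcal E(v^{\rm f})\le CN_M^sK^3R_M+C\sigma_{\rm c}^2.$$

In a stationary regime, the probes can be confined to a training phase. Let $\pi$ be an $S$-invariant probability measure on $\mathcal A$. Let the coarse errors be i.i.d. and independent of the states, with $\mathbb E|\eta_n|^2=\sigma_{\rm c}^2$.

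Take $M$ independent windows of $K\ell$ cycles, each started from $\pi$ and probed at times $\ell,2\ell,\dots,K\ell$. Let layer $k$ take one step per window, at time $k\ell$, with input (4.1). Freeze all layers just before a uniformly chosen window, by disabling step 3.

**Corollary 4.4 (A frozen filter).** Let Assumptions 2.1 and 2.2 hold. On a new, independent trajectory with $u_0\sim\pi$ and no probes, let $v_n$ be the output of the frozen cascade on the last $K\ell$ coarse observations. Then, for every $n\ge K\ell$,
$$\mathbb E\|v_n-u_n\|^2\le CN_M^sK^3\inf_{A\subset\mathcal A}\Big\{\frac{|A|}M+\int\operatorname{dist}(z,A)^{2s}\,d\pi(z)\Big\}+C\sigma_{\rm c}^2.$$
The infimum is over nonempty finite sets, and the expectation includes the training.

## 5 Sample complexity: a matching lower bound

We now show that $R_M$ cannot be improved in the neighborhood of any system. The proofs are in Appendix C.

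### 5.1 Systems with identical coarse data

Fix a system, a unit vector $e\in H_{N_0}\cap L^\infty(m)$ for some $N_0$, and $\delta_0\in(0,1/2]$. Let $\mathcal P$ be the set of smooth functions $\phi:H\to\mathbb R$ whose derivatives of orders $0,\dots,s$ are bounded in norm by $\delta_0$. For $\phi\in\mathcal P$, the map
$$\Phi(z)=z+\phi(z)e$$
is a diffeomorphism of $H$. It defines a perturbed system with
$$S^\phi=\Phi\circ S\circ\Phi^{-1},\qquad Y^\phi=Y\circ\Phi^{-1},\qquad u_n^\phi=\Phi(u_n).$$
All these systems produce the same coarse data.

In the setting of Lemma 2.5 with partial observations, choose $e\in\ker I_h$. Then $I_h\circ\Phi=I_h$, so $Y^\phi$ is the same physical measurement applied to the semiflow $\Phi\circ S_t\circ\Phi^{-1}$. In that case the lower bound applies even when the sensors are known.

### 5.2 The optimal tracking error

Define the local minimax error
$$\mathfrak M=\inf_{\hat u}\ \sup_{\phi\in\mathcal P}\ \frac1T\sum_{n=1}^T\mathbb E_\phi\|\hat u_n-u_n^\phi\|^2.$$
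The infimum is over all estimators. They may use future data, and may know the base system and the base trajectory $(u_n)$.

**Theorem 5.1 (Lower bound for every trajectory).** Let Assumptions 2.1 and 2.4 hold, with $\sigma>0$. There is $c=c(s,B,\sigma,\delta_0)>0$ such that, for every $u_0\in\mathcal A$ and all $2\le M\le T$,
$$\mathfrak M\ge\frac{c\,R_M}{N_M^{4s}\log M}.$$
The bound still holds if each probe is replaced by a snapshot of the entire field in Gaussian white noise of level $\sigma$.

**Corollary 5.2 (Near-optimality).** Let Assumptions 2.1, 2.2 and 2.4 hold, with $\sigma>0$ and $\sigma_{\rm c}=0$. Then
$$\frac{c\,R_M}{N_M^{4s}\log M}\le\mathfrak M\le C\,N_M^{s}(\log M)^6R_M,$$
with constants independent of $M$, $T$ and $u_0$. The self-trained filter attains the upper bound.

Up to these factors, a causal filter that receives one number per probe therefore does as well as any smoother that receives a whole noisy field.

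**Corollary 5.3 (Rates).** Let Assumptions 2.1, 2.2 and 2.4 hold, and let $\delta>0$. The following bounds for the self-trained filter are uniform in $T\ge M$.

1. If $N_M=M^{o(1)}$ and $D$ is as in part 1 or 2 of Proposition 2.9, then
$$\mathcal E(\hat u)\le C_\delta\,M^{-\frac{2s}{2s+D}+\delta}+C\sigma_{\rm c}^2.$$
2. For the Navier–Stokes equations of Example 2.8 under (2.3), and for every $u_0\in\mathcal A$,
$$\mathcal E(\hat u)\le C_\delta\big(M^{-1+\delta}+\sigma_{\rm c}^2\big).$$

In particular, with exact coarse data and one noisy probe per cycle, the total expected squared error over $T$ cycles of such a Navier–Stokes flow is $O(T^\delta)$ for every $\delta>0$.

## 6 Conclusions

For smooth detectable systems, neither a model nor a training set of full states is needed for data assimilation. Occasional noisy point measurements allow a sequence of surrogates to train on one another's analyses. The resulting error is governed, from above and below, by the quantization cost of the trajectory.

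The guarantees are in mean square. They are averaged in time, except for the stationary result in Corollary 4.4. The probes must range over the whole domain, the constants may be very large at high Reynolds number, and we do not claim that the coarse-noise term is optimal. The surrogates are piecewise polynomial maps in discrete time. Whether gradient-trained neural surrogates achieve the same rates remains open.

## Appendix A. Proofs for the dynamics and observation models

**Proof of Lemma 2.5.** On each subinterval, $I_hw$ differs from its average by at most $\omega(1/k)\|w(0)\|$. Gronwall's inequality gives
$$\|w(1)\|^2\le\big(e^{-\gamma}+2C_1\omega(1/k)^2\big)\|w(0)\|^2+\frac{2C_1}k|Y(z)-Y(z')|^2.$$
The first coefficient is less than one for large $k$. Take square roots. ∎

**Verification of Examples 2.6 and 2.7.** The vector fields are $C^s$, and they are Lipschitz on the bounded forward-invariant set $U$. This gives Assumption 2.1 and the second inequality in (2.2).

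In Example 2.6 we have $\|w\|^2\le2\|I_hw\|^2+2c_0^2h^2\|\mathsf A^{1/2}w\|^2$. Since $\mu c_0^2h^2<\nu$,
$$\frac d{dt}\|w\|^2\le-2\nu\|\mathsf A^{1/2}w\|^2+2C_*\|w\|^2\le-(\mu-2C_*)\|w\|^2+2\mu\|I_hw\|^2.$$

In Example 2.7, the terms cubic in $w$ cancel, so
$$\frac12\frac d{dt}\sum_iw_i^2=-\sum_iw_i^2+\sum_iw_i\big[(w_{i+1}-w_{i-2})u_{i-1}+(u_{i+1}-u_{i-2})w_{i-1}\big].$$
Each product $w_iw_j$ in the last sum involves sites at distance one or two, and so contains an observed site. The sum is therefore at most $C\|w\|\|I_hw\|$, and Young's inequality gives (2.2). ∎

**Verification of Example 2.8.** By the standard energy and smoothing estimates [21], $U$ is absorbing and forward invariant, and $\mathcal A$ is a forward-invariant subset of $U$ that is bounded in every Sobolev space. Hence $\mathcal A$ is compact and bounded in $L^\infty$, and $\tau_N$ decays faster than every power.

The equation and its initial condition define a continuous quadratic map on the divergence-free fields in $L^2(0,1;H^1)\cap H^1(0,1;H^{-1})$. Its derivative is invertible, by well-posedness of the linearized equations. The inverse function theorem shows that $z\mapsto S_\cdot z\in C([0,1];H)$ is smooth, so $S$ and $Y$ are $C^\infty$.

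Write $u=S_tz$ and $u'=S_tz'$. The energy estimate for their difference is
$$\frac d{dt}\|w\|^2+\nu\|\nabla w\|^2\le\frac{c_L^2}\nu\|\nabla u\|^2\|w\|^2.$$
Also $2c_0^2h^2\|\nabla w\|^2\ge\|w\|^2-2\|I_hw\|^2$. Together these give the first inequality in (2.2), with
$$\gamma=\frac{\nu}{2c_0^2h^2}-\frac{c_L^2}{\nu}\sup_{z\in\mathcal A}\|\nabla z\|^2,$$
which is positive by (2.3). They also give $\|w(t)\|\le C\|w(0)\|$ on $[0,1]$.

For smooth $\varphi\in H$, write the difference of the nonlinear terms as $\nabla\cdot(w\otimes u'+u\otimes w)$ and integrate by parts. Since $U$ is bounded, this gives $|\frac d{dt}\langle w,\varphi\rangle|\le C_\varphi\|w(0)\|$. The operator $I_h$ is built from finitely many functionals $\langle\cdot,\varphi_i\rangle$, and each $\varphi_i$ can be approximated in $H$ by smooth fields. The second inequality in (2.2) follows. ∎

**Proof of Proposition 2.9.** Part 1 follows Ladyzhenskaya's covering argument [12]. Choose $\ell$ so that the first coefficient in (2.1) is at most $1/4$. The map $Y_\ell$ is Lipschitz on $\mathcal A$ and takes values in a finite-dimensional space. Hence there is $n_0\ge2$ such that every subset of $\mathcal A$ of diameter at most $r$ splits into $n_0$ parts on which the last term of (2.1) is at most $r/4$. The image of each part under $S^\ell$ has diameter at most $r/2$.

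By induction, $S^{k\ell}(\mathcal A)$ is covered by $n_0^k$ sets of diameter at most $2^{1-k}B$. Let $A$ contain the states $u_n$ with $n<k\ell$, together with one trajectory point from each covering set that meets the trajectory. Then
$$R_M\le\frac{n_0^k+k\ell}M+(2^{1-k}B)^{2s}.$$
Take $D=\log_2n_0$ and $2^k\asymp M^{1/(2s+D)}$. Only first derivatives entered the choice of $n_0$.

For part 2, choosing one trajectory point in each ball that meets the trajectory gives $R_M\le C_2r^{-D}/M+(2r)^{2s}$. Take $r=M^{-1/(2s+D)}$.

For part 3, any set $A$ either has $|A|\ge r^{-D}/(2C_2)$ or leaves at least half of the states at distance greater than $r$. Since $r^{-D}/M=r^{2s}$, the claim follows. ∎

## Appendix B. Proofs for the learned surrogates

**Proof of Lemma 3.1.** Number the stored pairs $i=1,2,\dots$. Put $\Sigma_i=I+\sum_{k\le i}\psi_k\psi_k^\top$ and $h_i=\sum_{k\le i}\zeta_k\psi_k$, and let
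$$Q_i=\min_{\beta'}\Big\{|\beta'|^2+\sum_{k\le i}(\beta'^\top\psi_k-\zeta_k)^2\Big\}=\sum_{k\le i}\zeta_k^2-h_i^\top\Sigma_i^{-1}h_i.$$
Since $\hat w_i=\psi_i^\top\Sigma_i^{-1}h_{i-1}$,
$$Q_i-Q_{i-1}=\zeta_i^2-2\zeta_i\hat w_i-\zeta_i^2\psi_i^\top\Sigma_i^{-1}\psi_i+h_{i-1}^\top(\Sigma_{i-1}^{-1}-\Sigma_i^{-1})h_{i-1}.$$
By the Sherman–Morrison formula, the last term equals $(1+\psi_i^\top\Sigma_{i-1}^{-1}\psi_i)\hat w_i^2\ge\hat w_i^2$. Summing over $i$ gives
$$\sum_i(\hat w_i-\zeta_i)^2\le\sum_i(\beta^\top\psi_i-\zeta_i)^2+|\beta|^2+\sum_i\zeta_i^2\,\psi_i^\top\Sigma_i^{-1}\psi_i.$$

All terms are integrable, because $|\hat w_i|\le\sum_{k<i}|\zeta_k|$. Return to the time index and condition the $n$th terms on $\mathcal G_n$. The conditional variances of $\zeta_n$ cancel between the first two sums, and $\zeta_n^2$ in the last sum contributes at most $V$. Finally,
$$\psi_i^\top\Sigma_i^{-1}\psi_i=1-\frac{\det\Sigma_{i-1}}{\det\Sigma_i}\le\log\frac{\det\Sigma_i}{\det\Sigma_{i-1}},$$
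and these logarithms sum to at most $p\log(1+\sum_i|\psi_i|^2)$. ∎

**Proof of Lemma 3.2.** Put $\kappa_n=\kappa(\operatorname{dist}(X_n,A'))$. If $\kappa_n>\Gamma$, then $\Gamma\lambda_n\le\kappa_n$. Assign every other step to a class $(a,i)$, where $a\in A'$ is nearest to $X_n$ and $i$ is the least nonnegative integer with $\kappa_n\le2^i\Gamma/M$. Then $i\le K$, so there are at most $(K+1)|A'|$ classes.

Call step $n$ *early* if no previous step in its class has created a center. This event and the class are $\mathcal F_{n-1}$-measurable, and step $n$ creates a center with conditional probability $\alpha\lambda_n$. At most one early step in each class creates a center. The expected sum of $\alpha\lambda_n$ over early steps is therefore at most $(K+1)|A'|$.

At any other step in the class $(a,i)$, there is a center $X_{n'}$ from the same class, so $t_n\le\|X_n-a\|+\|X_{n'}-a\|$. By (3.2) and the minimality of $i$,
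$$\Gamma\lambda_n\le\kappa(t_n)\le4^s2^i\Gamma/M\le4^s(2\kappa_n+\Gamma/M).$$
Multiply by $\alpha$, sum over $n$, and use $\alpha T=M$. ∎

**Proof of Lemma 3.3.** Choose $a\in\mathcal A$ minimizing $\|c-Ja\|$, measurably in $c$. Write $t=\|X-c\|$ and $\Delta=\|X-Jz\|$. Then $\|c-Ja\|\le\|c-Jz\|\le t+\Delta$, so (3.3) gives
$$\|g(a)-g(z)\|\le2\vartheta(t+\Delta).\tag{B.1}$$
On the region $t>\rho$ we use the constant $g(a)$. There $\kappa(t)=t^2$, so (B.1) suffices. If $s=1$, the same choice works for all $t$. It remains to treat $s\ge2$ and $t\le\rho$.

Differentiating (3.3) at $a$ gives $\|Dg(a)w\|\le\vartheta\|DJ(a)w\|$ for all $w\in H$. Since $DJ(a)^*DJ(a)\ge I$, we may define
$$\mathcal K_a=Dg(a)\big(DJ(a)^*DJ(a)\big)^{-1}DJ(a)^*.$$
This operator satisfies $\mathcal K_aDJ(a)=Dg(a)$ and vanishes on the orthogonal complement of the range of $DJ(a)$. Hence $\|\mathcal K_a\|\le\vartheta$.

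For $X'=(v,y)\in H\times\mathbb R^{q'}$ near $Ja$, put
$$G_a(X')=g(v)+\mathcal K_a(X'-Jv).$$
Then $G_a(Jz)=g(z)$ and $DG_a(Ja)=\mathcal K_a$. There are $r_1>0$ and $L\ge B$, independent of $a$, such that on the ball of radius $r_1$ about $Ja$ the derivatives of $G_a$ of orders $0,\dots,s$ are bounded by $L$, and $\|DG_a\|\le2\vartheta$. Choose $\rho_0\le1$ with $4\rho_0<r_1$ and $L\rho_0^{s-1}\le\vartheta$.

*Case 1: $\|c-Ja\|>2\rho$.* Use the constant $g(a)$ again. Here $\Delta\ge\|c-Ja\|-t>\rho\ge t$, so (B.1) bounds the error by $4\vartheta\Delta$.

*Case 2: $\|c-Ja\|\le2\rho$.* Use the Taylor polynomial of $G_a$ at $c$ of degree $s-1$, restricted to $\mathcal X$. Its coefficients in the features have norm at most $L$. At $X$ it differs from $G_a(X)$ by at most $Lt^s\le\vartheta\kappa(t)^{1/2}$. Note that $\|X-Ja\|\le3\rho$.

If $\Delta\le\rho$, then $Jz$ also lies in the ball of radius $r_1$ about $Ja$, so $\|G_a(X)-g(z)\|\le2\vartheta\Delta$. If $\Delta>\rho$, then (B.1) gives
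$$\|G_a(X)-g(z)\|\le\|G_a(X)-G_a(Ja)\|+\|g(a)-g(z)\|\le6\vartheta\rho+4\vartheta\Delta\le10\vartheta\Delta.$$

The two cases depend only on $c$, so the coefficients do not depend on $X$ or $z$. ∎

**Proof of Proposition 3.4.** Put $\Delta_n=\|X_n-Jz_n\|$, $\mathcal D=\alpha\sum_n\mathbb E\Delta_n^2$ and $V=B^2+\sigma^2$. The output $v_n$ is independent of $b_n$, and $\mathbb E\sum_nb_no_n=\Pi$. Therefore
$$\alpha\sum_n\mathbb E\|v_n-g(z_n)\|^2\le B^2\Pi+M\tau_N^2+\mathbb E\sum_nb_n(1-o_n)\|v_n-P_Ng(z_n)\|^2.\tag{B.2}$$

Given $\mathcal G_n=\mathcal F_{n-1}\vee\sigma(b_n,o_n)$, the label $Z_ne_j(x_n)$ has mean $\langle g(z_n),e_j\rangle$ and second moment at most $V$. Index the centers by their creation times. Apply Lemma 3.1 to the $j$th forecaster of each center $c$, with the comparator $(\langle\beta_{c,i},e_j\rangle)_{i\le p}$ from Lemma 3.3. For times that create no center, take the comparator to be zero. Each comparator is determined when its center is created, as the lemma requires.

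Summing over $j$ and over centers produces three contributions.

- *Approximation.* If $o_n=0$, then $\kappa(t_n)=\Gamma\lambda_n$. By Lemma 3.3, this contribution is at most $200\vartheta^2\mathcal D+8\vartheta^2\Gamma\Pi$.
- *Comparator norms.* These total at most $L^2p\Pi$.
- *Logarithmic terms.* For a center updated $n_c$ times, $\log(1+sn_c)\le K+sn_c/M$. Since $\mathbb E\sum_cn_c\le M$, these total at most $VNp(K\Pi+s)$.

Choose $M_0$ so that $B^2+L^2+VK\le\vartheta^2K^2$ for $M\ge M_0$. As $\Gamma=NpK^2$, the right side of (B.2) is then at most
$$200\vartheta^2\mathcal D+9\vartheta^2\Gamma\Pi+M\tau_N^2+VNps.\tag{B.3}$$

The map $J$ is Lipschitz on $\mathcal A$. By (3.2) and the two bounds in the definition of $\kappa$,
$$\kappa\big(\operatorname{dist}(X_n,J(A))\big)\le4^s\Delta_n^2+C\operatorname{dist}(z_n,A)^{2s}.$$
Lemma 3.2 with $A'=J(A)$ now gives
$$\Gamma\Pi\le2\cdot16^s\mathcal D+C\Gamma K|A|+C\alpha\sum_n\operatorname{dist}(z_n,A)^{2s}.$$
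Insert this in (B.3), divide by $M$, and use $Np\le CN^s$. ∎

**Proof of Corollary 4.3.** The $C^1$ bounds on $S$ give (3.3) for $g=S$ and $J$ the identity, with a structural $\vartheta$. Apply Proposition 3.4 with $z_n=u_{n-1}$, and bound the inherited error by Theorem 4.1. The first cycle contributes at most $B^2/T$. ∎

**Proof of Corollary 4.4.** Fix $A$, and condition on the initial states and coarse errors of the windows. Apply Proposition 3.4 to layer $k$, with $T=M$, with steps indexed by windows, and with $z_i$ the state of window $i$ at time $(k-1)\ell$. The inputs are predictable once the probes and random numbers of the lower layers are included in $\mathcal F_0$.

Remove the conditioning. Each $z_i$ has law $\pi$, so the recursion in the proof of Theorem 4.1 holds with $R_M$ replaced by $|A|/M+\int\operatorname{dist}(z,A)^{2s}d\pi$. This bounds the mean-square error of the last layer, averaged over windows.

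The layers frozen before window $i$ are independent of that window. Their error on a new stationary window therefore has the same law as the error of the training output on window $i$. Average over $i$ and take the infimum over $A$. ∎

## Appendix C. Proofs for the sample complexity bounds

**Proof of Theorem 5.1.** Let $\pi=T^{-1}\sum_{n=1}^T\delta_{u_n}$, and write $\mathcal B(z,r)$ for closed balls in $H$. For $z\in\operatorname{supp}\pi$, define
$$r(z)=\min\{r>0:\ Mr^{2s}\pi(\mathcal B(z,r))\ge1\}.$$
The minimum exists by right-continuity, and $M^{-1/(2s)}\le r(z)\le2B$.

*Step 1: the radii control $R_M$.* Go through the support in order of increasing $r(z)$. Select $z$ if it is farther than $4r(z)$ from all points selected earlier, and call the selected set $A$. Every $z$ in the support is then within $4r(z)$ of some $c\in A$ with $r(c)\le r(z)$. Distinct $c,c'\in A$ satisfy
$$\|c-c'\|>4\max\{r(c),r(c')\},$$
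so the balls $\mathcal B(c,r(c))$ are disjoint.

Every support point $z\in\mathcal B(c,r(c))$ has $r(z)\ge r(c)/2$. Otherwise some $c'\in A$ with $r(c')<r(c)/2$ would lie within $2r(c)$ of $z$, and hence within $3r(c)$ of $c$, which is impossible. It follows that
$$\frac{|A|}M\le\sum_{c\in A}r(c)^{2s}\pi(\mathcal B(c,r(c)))\le4^s\int r(z)^{2s}\,d\pi.$$
Hence $R_M\le(4^s+16^s)\int r(z)^{2s}d\pi$.

The radii fall into at most $CK$ dyadic ranges. There is therefore $r\in[M^{-1/(2s)},2B]$ such that the set $E=\{z:r\le r(z)<2r\}$ satisfies
$$r^{2s}\pi(E)\ge cR_M/K.\tag{C.1}$$

*Step 2: rarely visited cubes.* Put $N=N_M$, and partition $H_N$ into cubes of side $r'=r/(4\sqrt N)$. The *core* of a cube consists of its points at distance at least $r'/(4N)$ from every face. Under a uniformly random shift of the grid, a given point lies in a core with probability $(1-\frac1{2N})^N\ge\frac12$. Fix a shift for which the set $E'$ of points $z\in E$ with $P_Nz$ in a core has $\pi(E')\ge\pi(E)/2$.

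Let $\mathcal Q$ be the finite family of cubes that meet $P_NE'$. Each cube has diameter $r/4$, and $2\tau_N\le1/(4\sqrt M)\le r/4$. All support points that project into a given $Q\in\mathcal Q$ thus lie within $r/2$ of a single point $z\in E$. Since $r/2<r(z)$,
$$\pi(P_N^{-1}Q)\le\frac{4^s}{Mr^{2s}}.\tag{C.2}$$

*Step 3: perturbations.* Choose a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, equal to one on $[\frac1{4N},1-\frac1{4N}]$, and with $|\chi^{(k)}|\le CN^k$ for $k\le s$. Products of rescaled copies of $\chi$ give functions $\chi_Q$ that are supported inside $Q$ and equal one on its core. Their partial derivatives of order $k$ are at most $C(N/r')^k$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|D^k\chi_Q\|\le C(4N^2/r)^k,\qquad0\le k\le s,$$
where $C$ depends only on $s$.

For $\omega\in\{-1,1\}^{\mathcal Q}$, put
$$\phi_\omega(z)=a\sum_{Q\in\mathcal Q}\omega_Q\chi_Q(P_Nz),\qquad a=c_1r^sN^{-2s}.$$
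The supports are disjoint and $r\le2B$. Hence $\phi_\omega\in\mathcal P$ if $c_1$ is small enough in terms of $s$, $B$ and $\delta_0$.

*Step 4: testing.* Let $\omega$ and $\omega'$ differ only at $Q$. The coarse data have the same law under both. By (C.2) and $\|e\|=1$, the Kullback–Leibler divergence between the laws of all the data is
$$\alpha\sum_{n=1}^T\frac{(2a\chi_Q(P_Nu_n))^2}{2\sigma^2}\le\frac{2Ma^2}{\sigma^2}\pi(P_N^{-1}Q)\le\frac{2\cdot4^sc_1^2}{\sigma^2}.$$
The divergence is the same for full-field snapshots in white noise. Decrease $c_1$ so that it is at most $1/2$. By Pinsker's inequality, the total variation distance between the two laws is then at most $1/2$.

If $P_Nu_n$ lies in the core of $Q$, the two true states at time $n$ are at distance $2a$. The squared distances from any estimate to these states sum to at least $2a^2$. Integrating against the minimum of the two laws shows that the two mean-square errors at time $n$ sum to at least $a^2$.

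Averaged over $\omega$, the mean-square error is thus at least $a^2/2$ at every time with $u_n\in E'$. By (C.1),
$$\mathfrak M\ge\tfrac12a^2\pi(E')\ge\tfrac14c_1^2N^{-4s}r^{2s}\pi(E)\ge\frac{cR_M}{N^{4s}K}.\qquad∎$$

**Proof of Corollary 5.2.** It remains to check that Theorem 4.2 holds uniformly over $\phi\in\mathcal P$, with invariant set $\Phi(\mathcal A)$ and domain $\Phi(U)$. We have
$$\tfrac12\|z-z'\|\le\|\Phi z-\Phi z'\|\le\tfrac32\|z-z'\|,$$
and the derivatives of $\Phi^{\pm1}$ of orders $1,\dots,s$ are bounded in terms of $s$. Assumption 2.1 therefore holds with uniform bounds on the $r_0/2$-neighborhood of $\Phi(\mathcal A)$, and with $B$ replaced by $B+\|e\|_{L^\infty}$.

Inequality (2.1) with $\theta^k\le1/6$ gives Assumption 2.2 with contraction factor $1/2$ and uniform constants. Finally, $R_M$ increases by at most a factor $4^s$, and $N_M$ increases to at most $\max\{N_M,N_0\}$. ∎

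**Proof of Corollary 5.3.** Part 1 follows from Theorem 4.2 and Proposition 2.9. For part 2, take $D$ from part 1 of that proposition, and choose $s$ so large that $D/(2s+D)<\delta/2$. Example 2.8 admits this $s$ and has $N_M=M^{o(1)}$, so part 1 with $\delta/2$ gives the claim. The filter does not depend on this choice of $s$. ∎
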